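# Mean Field Type Games with Continuous Data: Every Closed-Loop Equilibrium Is a Limit of Approximate Finite-Team Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time discounted Mean Field Type Games (MFTGs) with compact state and action spaces and arbitrary common noise. We assume only that the lifted costs are continuous and that the lifted transition kernel is weakly continuous. We prove that every Nash equilibrium in Borel closed-loop Markov policies is the limit in law of approximate Nash equilibria of the games between finite teams. Neither the equilibrium nor its value functions need to be continuous. The approximating strategies use a finite memory and a public random signal, and the signal can be dropped when one team has nondegenerate idiosyncratic noise. If there are two teams, or if the kernel is continuous in total variation, a stationary equilibrium can be approximated by stationary policies, with no memory and no signal. An example with finite spaces and Lipschitz data shows that memory can be indispensable with three teams.

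## 1. Introduction

Vehicle fleets, groups of firms and robot swarms are large populations that cooperate internally and compete with one another. Mean field theory makes such systems tractable by replacing each population with a probability distribution. This leads to Mean Field Games when all agents compete [11, 15], to Mean Field Control when they all cooperate [7, 17], and to Mean Field Type Games (MFTGs) when finitely many cooperative teams compete. In each case, the limiting model is useful to the extent that its solutions describe large finite populations.

Lambrecht and Laurière [14] recently built a general framework for discrete-time MFTGs with common noise. They lifted the game to a Markov game on probability measures and obtained stationary equilibria under absolute continuity and further continuity assumptions. They left open whether equilibria of the limiting game yield approximate equilibria of the finite-agent games. We answer this question, under weaker assumptions than those of their existence theorem.

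The difficulty is specific to teams. In a Mean Field Game, a deviating agent is a negligible part of the population; see [13] for the closed-loop limit theory. In an MFTG, a deviating team moves its whole distribution. It can steer that distribution to a discontinuity of its opponents' policies, where a small sampling error changes their reaction.

The closest earlier results exclude this by assumption. Shao, Shen and Laurière [20, Theorem 2.4] treat finite spaces without common noise, and require Lipschitz policies and a small discount factor. Subramanian, Kumar and Mahajan [21, Theorem 4] require Lipschitz equilibrium costs-to-go. Both obtain the rate $N^{-1/2}$. These are hypotheses on the unknown equilibrium, and the existence theorem of [14] does not provide them. Other limit theorems concern a single team [17], zero-sum games [9], or decentralized information structures [19]. For general Markov games, Saldi, Arslan and Yüksel [18] construct approximate equilibria from finite models under setwise continuity, and point to the irregularity of nonzero-sum value functions as the obstacle to weak continuity. Limits of dynamic games are also studied in [6, 8, 10], and the fragility of exact equilibria under observation noise goes back to Bagwell [4].

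We work with compact spaces, continuous lifted costs and a weakly continuous lifted kernel, and we make three contributions.

1. We prove that **every Borel closed-loop Nash equilibrium is a limit of approximate finite-team equilibria** (Theorem 4.4). The strategies use a finite memory and a public signal, and they withstand fully informed, centralized deviations. The signal is unnecessary under a mild condition on the idiosyncratic noise.
2. We show that a stationary equilibrium has **stationary approximations when there are two teams, or when the kernel is continuous in total variation** (Theorem 4.5). The second case covers all the equilibria constructed in [14].
3. We give a **three-team example in which memory is necessary** (Theorem 4.6). Thus the answer to the question can be negative if the finite teams must use the Markov policies of [14].

The main tool is a separation argument that replaces measurable continuation values by continuous ones, simultaneously for all deviations. It is in the spirit of the Kraft–Le Cam minimax theorem for tests [12]. We combine it with a recursion on continuation values as in [1], and with gauges as in the Henstock–Kurzweil integral. The two-team result uses classical minimax threats, and the example rests on the one-dimensional Borsuk–Ulam theorem.

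Section 2 explains the idea informally, and Section 3 fixes notation. Section 4 defines the two models and states the results. Section 5 compares one period of the two models. Sections 6, 7 and 8 prove the three theorems. Two elementary estimates are proved in the appendix.

## 2. Intuition: Playing a Mean Field Policy in a Finite Population

The obvious candidate is to evaluate the equilibrium policy at the empirical distributions. This cannot work in general. In the example of [14, Section 8], the next mean field has a Lebesgue density, while empirical distributions have rational coordinates. If the initial law also has a density, an equilibrium can be changed arbitrarily at all rational points and remain an equilibrium.

The next idea is to use Lusin's theorem, which makes a policy continuous outside a set that is small for one given measure. However, deviations may produce uncountably many mutually singular laws, and a team can aim at the exceptional set.

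Instead, the teams will round the observed distribution at random to a nearby *virtual state*, and play the equilibrium there. Against one fixed mixture of deviations, Lusin's theorem gives a good rounding. Since roundings form a convex set, a minimax argument then gives one that is good against all deviations. This rounding depends on the previous virtual state, which is why the teams need memory.

## 3. Notation and Terminology

For a compact metric space $E$, we equip the space $\mathcal P(E)$ of probability measures with the 1-Wasserstein distance. Finite products carry the sum of the distances, and all these distances are denoted by $d$. We write $\|\cdot\|$ for the supremum norm of a function and for the dual (total variation) norm of a measure. We write $\nu(g)=\int g\,d\nu$ and $[m]=\{1,\dots,m\}$.

For $G\in C(E)$, let $\varpi_G$ be a concave nondecreasing modulus of continuity of $G$. By Jensen's inequality,
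$$\mathbb E|G(Y)-G(Y')|\le \varpi_G\big(\mathbb E\,d(Y,Y')\big).$$

**Lemma 3.1.** *Let $Y_1,\dots,Y_L$ be independent random elements of a compact metric space $E$. The expected distance between their empirical measure and its mean is bounded by a number that depends only on $E$ and $L$, and that tends to $0$ as $L\to\infty$.*

The proof is in the appendix. We use freely the theorems of Lusin and Berge and the measurable maximum theorem [2].

## 4. Definition of the Models and Main Results

### 4.1 The MFTG and its lifted game

There are $m\ge2$ teams. Team $i$ has compact metric state and action spaces $X^i$ and $A^i$. Set
$$S=\prod_{i}\mathcal P(X^i),\qquad \hat A^i=\mathcal P(X^i\times A^i),\qquad \hat A=\prod_i\hat A^i .$$
Let $\operatorname{pr}$ denote the state marginal. For $\mu\in S$, let $U^i(\mu)=\{a^i\in\hat A^i:\operatorname{pr}a^i=\mu^i\}$.

Suppose that the profile of state–action laws is $a\in\hat A$. An agent of team $i$ with state $x$ and action $\alpha$ pays $f^i(x,\alpha,a)$ and moves to $F^i(x,\alpha,a,e^i,e^0)$. Here $f^i$ is bounded and Borel, $F^i$ is Borel, $e^i\sim\nu^i$ is the idiosyncratic noise, and $e^0\sim\nu^0$ collects the global and team-specific common noises. The discount factor is $\gamma\in(0,1)$.

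Let $\hat F^i(a,e^0)$ be the image of $a^i\otimes\nu^i$ under $F^i(\cdot,\cdot,a,\cdot,e^0)$. The lifted costs and kernel are
$$\hat f^i(a)=\int f^i(x,\alpha,a)\,a^i(dx,d\alpha),\qquad P(a)=\nu^0\circ\hat F(a,\cdot)^{-1}\in\mathcal P(S).$$
We write $Pv(a)=\int v\,dP(a)$ and $M=\max_i\|\hat f^i\|/(1-\gamma)$.

**Assumption 4.1 (Continuity).** Each $\hat f^i$ is continuous, and $P:\hat A\to\mathcal P(S)$ is weakly continuous.

This allows models with no common noise, and with finite-dimensional common noise on a continuum of states. The hypotheses of the existence theorem in [14] imply Assumption 4.1, and even the continuity of $P$ in total variation.

A *Markov profile* $\pi$ consists of Borel maps $\pi^i_n:S\to\mathcal P(\hat A^i)$ with $\pi_n^i(\mu)(U^i(\mu))=1$. It is *stationary* if these maps do not depend on $n$. Fix an initial law $\eta\in\mathcal P(S)$. The play is generated by
$$\mu_0\sim\eta,\qquad a_n\sim\pi_n(\mu_n):=\bigotimes_i\pi^i_n(\mu_n),\qquad \mu_{n+1}\sim P(a_n).$$
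Let $\mathbb P^\pi$ be the law of $(a_n)_{n\ge0}$, and let $J^i(\pi)=\mathbb E\sum_n\gamma^n\hat f^i(a_n)$. The profile is a *Nash equilibrium* if no team can lower its cost by changing its Markov policy. By [14, Section 6], these equilibria correspond to the closed-loop equilibria of the MFTG, so we work with them throughout.

For a bounded universally measurable $v$, a state $z\in S$ and a law $\beta^{-i}$ of the opponents' actions, put
$$H^iv(z,\beta^{-i})=\inf_{a^i\in U^i(z)}\int(\hat f^i+\gamma Pv)(a^i,a^{-i})\,\beta^{-i}(da^{-i}).$$
Let $u^i_n(\mu)$ be the cost-to-go of team $i$ under $\pi$ from state $\mu$ at time $n$. Let $b^i_n(\mu)$ be its optimal cost-to-go against $\pi^{-i}$. Both are bounded by $M$.

We use the following facts on discounted Borel decision processes [5, Chapter 9]. The function $b_n^i$ is universally measurable, it satisfies
$$b^i_n(z)=H^ib^i_{n+1}\big(z,\pi_n^{-i}(z)\big),\qquad z\in S, \tag{4.1}$$
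and there are universally measurable $\epsilon$-optimal Markov policies for every $\epsilon>0$. Such a policy can be made Borel by changing it on a null set at each time. Therefore, if $\pi$ is a Nash equilibrium,
$$J^i(\pi)=\eta(u_0^i)=\eta(b_0^i). \tag{4.2}$$
We call $\pi$ *Markov perfect* if $u^i_n=b^i_n$ everywhere, for all $i$ and $n$.

### 4.2 The finite-population game

Let $N=(N^1,\dots,N^m)$ be the team sizes. We write $N\to\infty$ for $\min_iN^i\to\infty$. Agent $k$ of team $i$ has state $X_n^{ik}$ and action $\alpha_n^{ik}$. Let $\mu_n^N\in S$ and $a_n^N\in\hat A$ be the profiles of empirical state laws and state–action laws. The dynamics are
$$X^{ik}_{n+1}=F^i(X^{ik}_n,\alpha^{ik}_n,a^N_n,e^{ik}_{n+1},e^0_{n+1}),$$
with all noises independent of one another and of the initial states. We assume that the law of $\mu_0^N$ converges weakly to $\eta$. The average cost of team $i$ is exactly
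$$J^{i,N}=\mathbb E\sum_{n\ge0}\gamma^n\hat f^i(a_n^N).$$

A *public signal* is a sequence of independent uniform variables $\xi_n\in[0,1)$, $n\ge1$, with $\xi_n$ drawn after the states at time $n$. Let $\mathcal H_n$ be generated by everything realized before the actions at time $n$, including all earlier actions, noises and randomizations. Let $\mathcal H_n^+$ also contain the choices made at time $n$.

A *strategy* of a team selects the actions of all its agents as a measurable function of $\mathcal H_n$ and of fresh randomness, independent across teams. A profile is an *$\epsilon$-equilibrium* if no team can gain more than $\epsilon$ by switching to any such strategy. The profiles we construct use much less information than these deviations.

Given $\mu\in S$ and $a^i\in\hat A^i$, glue $a^i$ to an optimal coupling of $\mu^i$ and $\operatorname{pr}a^i$. This gives an element of $U^i(\mu)$ within distance $d(\mu^i,\operatorname{pr}a^i)$ of $a^i$. Hence $U^i$ is Lipschitz for the Hausdorff distance, and there is a Borel nearest-point map $\Pi^i$ with
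$$\Pi^i(\mu,a^i)\in U^i(\mu),\qquad d\big(\Pi^i(\mu,a^i),a^i\big)\le d(\mu^i,\operatorname{pr}a^i). \tag{4.3}$$

We say that team $i$ *follows* $\beta^i\in\mathcal P(\hat A^i)$ at time $n$ if it acts in two stages. Its planner draws a target $\tilde a^i\sim\beta^i$. Each agent then draws an action independently from the conditional law of $\Pi^i(\mu_n^N,\tilde a^i)$ given its own state.

**Definition 4.2.**

(a) A profile is *memoryless* if, at each time $n$, agents draw their actions independently from laws that depend only on $n$, their team, their own state, $\mu_n^N$ and their planner's current randomization. These are the closed-loop policies of [14]. The profile is *stationary* if there is no dependence on $n$.

(b) A *tracking profile* for $\pi$ has a horizon $T$ and virtual states
$$z_0=q(\mu_0^N),\qquad z_{n+1}=q_n(z_n,\mu^N_{n+1},\xi_{n+1}),$$
where $q$ and $q_n$ are Borel maps with finite range in $S$. At time $n<T$, team $i$ follows $\pi^i_n(z_n)$. From time $T$ on, it plays a fixed action.

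(c) A family of profiles, indexed by $N$, *approximates* $\pi$ if they are $\epsilon_N$-equilibria with $\epsilon_N\to0$, and the law of $(a_n^N)_{n\ge0}$ converges weakly to $\mathbb P^\pi$. In that case $J^{i,N}\to J^i(\pi)$.

### 4.3 Main results

The following condition is used only to remove the public signal.

**Assumption 4.3 (Idiosyncratic noise).** There are a team $i_0$, a Borel set $B\subset X^{i_0}$ and a Borel function $\kappa$, positive $\nu^0$-a.e., such that for all $(x,\alpha,a,e^0)$,
$$\kappa(e^0)\le \nu^{i_0}\{e:F^{i_0}(x,\alpha,a,e,e^0)\in B\}\le1-\kappa(e^0).$$

**Theorem 4.4.** *Suppose that Assumption 4.1 holds, and let $\pi$ be a Nash equilibrium.*

*(i) With a public signal, $\pi$ is approximated by tracking profiles.*

*(ii) If $\pi$ is Markov perfect, these profiles can be chosen so that, after every history of length at most $1/\epsilon_N$, no team can lower its continuation cost by more than $\epsilon_N$.*

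*(iii) Under Assumption 4.3, (i) and (ii) hold without a public signal, with $\xi_n$ replaced by the fractional part of $\sqrt2\,N^{i_0}\mu_n^{N,i_0}(B)$.*

The information structure of [14] already contains a public signal, because the planners observe each other's past randomizations. Two planners can each set aside a uniform variable, and the sum modulo $1$ serves as the next signal. This is the jointly controlled lottery of [3].

**Theorem 4.5.** *Suppose that Assumption 4.1 holds, and that either (a) $m=2$, or (b) $P$ is continuous in total variation. Then every stationary Nash equilibrium is approximated by stationary memoryless profiles, without a public signal.*

**Theorem 4.6.** *There is a three-team MFTG with finite state and action spaces, Lipschitz lifted data and no common noise, which satisfies Assumptions 4.1 and 4.3 and has the following properties.*

*(i) It has a stationary Markov perfect equilibrium with $J^1+J^2=2$.*

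*(ii) If the teams have a common size $N\ge1600$, every memoryless $\frac18$-equilibrium has $J^{1,N}+J^{2,N}\le\frac95$. This remains true if policies may depend on the current public signal, and if only memoryless deviations are allowed.*

## 5. Relations Between the Models

Let $\omega_N\to0$ be a common bound in Lemma 3.1 for $N^i$ samples in $X^i$ or in $X^i\times A^i$, $i\in[m]$.

**Lemma 5.1.** *Let $z\in S$ and $\beta^j\in\mathcal P(U^j(z))$, $j\in[m]$, be $\mathcal H_n$-measurable. Let $G\in C(\hat A)$ and $\Delta=\varpi_G\big(d(\mu_n^N,z)+m\omega_N\big)$.*

*(i) If every team $j$ follows $\beta^j$, then $\big|\mathbb E[G(a_n^N)\mid\mathcal H_n]-\int G\,d\beta\big|\le\Delta$, where $\beta=\bigotimes_j\beta^j$.*

*(ii) If every team $j\ne i$ follows $\beta^j$, then for any strategy of team $i$,*
$$\mathbb E[G(a_n^N)\mid\mathcal H_n]\ge\min_{a^i\in U^i(z)}\int G(a^i,\cdot)\,d\beta^{-i}-\Delta .$$

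*Proof.* Suppose that team $j$ follows $\beta^j$ with target $\tilde a^j$. Given $\mathcal H_n$ and $\tilde a^j$, its agents act independently, and $a_n^{N,j}$ has mean $\Pi^j(\mu_n^N,\tilde a^j)$. By Lemma 3.1 and (4.3),
$$\mathbb E[d(a_n^{N,j},\tilde a^j)\mid\mathcal H_n]\le d(\mu_n^{N,j},z^j)+\omega_N .$$
For a deviating team $i$, define $\tilde a^i=\Pi^i(z,a_n^{N,i})\in U^i(z)$. The same bound holds by (4.3). In both cases,
$$\mathbb E\big[|G(a_n^N)-G(\tilde a)|\bigm|\mathcal H_n\big]\le\Delta.$$
Given $\mathcal H_n$, the components of $\tilde a$ are independent, and $\tilde a^j$ has law $\beta^j$ for each team that follows $\beta^j$. Both claims follow. ∎

**Lemma 5.2.** *For $h\in C(S)$ and any strategies,*
$$\big|\mathbb E[h(\mu^N_{n+1})\mid\mathcal H_n^+]-Ph(a_n^N)\big|\le\varpi_h(m\omega_N).$$

*Proof.* Given $\mathcal H_n^+$ and $e^0_{n+1}$, the new states are independent, and $\mu^N_{n+1}$ has mean exactly $\hat F(a_n^N,e^0_{n+1})$. Apply Lemma 3.1 to each team and integrate over $e^0_{n+1}$. ∎

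## 6. Proof of the Main Result

### 6.1 Roundings

A *gauge* is any function $r:S\to(0,\infty)$, not necessarily measurable. A *rounding* is a family $R=(R_z)_{z\in S}$ of continuous functions $S\to[0,1]$ with $\sum_zR_z=1$, only finitely many of which are not identically zero. The corresponding points $z$ are called *active*. The rounding is *$r$-fine* if
$$R_z(\mu)>0\ \Longrightarrow\ d(\mu,z)<r(z).$$
The $r$-fine roundings form a convex set. For an arbitrary function $g$ on $S$, the function $Rg=\sum_zg(z)R_z$ is continuous.

To sample from $R$, list its active points as $z^{(1)},\dots,z^{(L)}$ and put $C_l=\sum_{j\le l}R_{z^{(j)}}$. For $t\in[0,1)$, set
$$Q_R(\mu,t)=z^{(l)}\quad\text{if }C_{l-1}(\mu)\le t<C_l(\mu).$$

**Lemma 6.1.** *Let $\nu$ be a measure on $S$ of mass at most $1$, and let $g:S\to\mathbb R^p$ be bounded and universally measurable. For every gauge $r$ and $\delta>0$, there is an $r$-fine rounding with*
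$$\int\sum_zR_z(\mu)\,|g(z)-g(\mu)|_\infty\,\nu(d\mu)<\delta .$$

*Proof.* By Lusin's theorem, there is a compact set $K$ such that $g|_K$ is continuous and $2\|g\|\,\nu(S\setminus K)<\delta/2$. Around each $z\in S$, choose an open ball of radius at most $r(z)$ as follows. If $z\in K$, require $|g-g(z)|_\infty<\delta/2$ on the intersection of the ball with $K$. If $z\notin K$, require the ball to miss $K$.

Take a finite subcover and a subordinate partition of unity, indexed by the centers. The integrand is less than $\delta/2$ on $K$ and at most $2\|g\|$ elsewhere. ∎

The next lemma passes from one measure to compact families of measures, which need not be dominated. It is the key step.

**Lemma 6.2.** *For $j\in[p]$, let $I_j$ be a compact metric space, let $t\mapsto\nu^j_t$ be a weakly continuous map from $I_j$ to the measures on $S$ of mass at most $1$, let $h_j\in C(I_j)$, and let $g_j$ be bounded and universally measurable on $S$. Suppose that*
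$$\nu_t^j(g_j)\ge h_j(t)\qquad\text{for all }j\text{ and }t\in I_j.$$
*Then, for every gauge $r$ and $\delta>0$, there is a single $r$-fine rounding $R$ such that*
$$\nu_t^j(Rg_j)> h_j(t)-\delta\qquad\text{for all }j\text{ and }t\in I_j.$$

*Proof.* Let $I$ be the disjoint union of the $I_j$. For each $r$-fine rounding $R$, define
$$\Phi_R(t)=\nu^j_t(Rg_j)-h_j(t),\qquad t\in I_j.$$
Since $Rg_j$ is continuous, $\Phi_R\in C(I)$. These functions form a nonempty convex set.

Suppose that this set misses the open convex set $O=\{\varphi\in C(I):\min\varphi>-\delta\}$. By the Hahn–Banach and Riesz theorems, there is a nonzero signed measure $\rho$ with $\rho(\Phi_R)\le\rho(\varphi)$ for all $R$ and all $\varphi\in O$. The set $O$ is stable under adding nonnegative functions, so $\rho\ge0$. Normalize $\rho$ to be a probability, and let $\varphi$ decrease to $-\delta$. We obtain
$$\rho(\Phi_R)\le-\delta\qquad\text{for every $r$-fine }R. \tag{6.1}$$

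Put $\bar\nu^j=\int_{I_j}\nu_t^j\,\rho(dt)$. Choose a bounded Borel function $g_j'\ge g_j$ that equals $g_j$ $\bar\nu^j$-a.e. Then
$$\bar\nu^j(g_j)=\int_{I_j}\nu^j_t(g'_j)\,\rho(dt)\ge\int_{I_j}h_j\,d\rho .$$
Let $R$ be given by Lemma 6.1 for $\nu=\sum_j\bar\nu^j$ and $g=(g_1,\dots,g_p)$. Then
$$\rho(\Phi_R)\ge\sum_j\bar\nu^j(Rg_j-g_j)>-\delta,$$
which contradicts (6.1). ∎

**Lemma 6.3.** *Let $\xi$ be a public signal or, under Assumption 4.3, the sequence defined in Theorem 4.4(iii). For every rounding $R$ and every $g:S\to\mathbb R$,*
$$\mathbb E\big[g\big(Q_R(\mu^N_{n+1},\xi_{n+1})\big)\bigm|\mathcal H_n^+\big]-P(Rg)(a_n^N)\longrightarrow0$$
*as $N\to\infty$, uniformly over times, histories and actions.*

*Proof.* For a public signal, integrate over $\xi_{n+1}$ and apply Lemma 5.2 to $h=Rg$. The other case is treated in the appendix. ∎

### 6.2 Proof of Theorem 4.4

We use the signal only through Lemma 6.3, so (iii) is proved together with (i) and (ii). The proof has four steps.

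**Step 1, the quantities to be preserved.** Fix a countable dense subset of $C(\hat A;[0,1])$ containing the constant $1$. Enumerate as $\Psi_1,\Psi_2,\dots$ the products $\prod_n\phi_n(a_n)$ with factors in this subset and $\phi_n=1$ for large $n$. By the Stone–Weierstrass theorem, they determine weak convergence on $\hat A^{\mathbb N}$.

Fix $k\ge1$. Choose $T>k$ such that $\Psi_1,\dots,\Psi_k$ depend only on $a_0,\dots,a_{T-1}$ and $2M\gamma^{T-k}\le1/k$. Put $\delta=1/(kT)$.

Let $\mathcal V$ be the following finite family of sequences $v=(v_n)_{n\le T}$ of bounded Borel functions on $S$. It contains $u^1,\dots,u^m$. For each product $\prod_n\phi_n$ among $\Psi_1,\dots,\Psi_k$, it also contains the sequence for which $v_n(\mu)$ is the expectation of $\prod_{l\ge n}\phi_l(a_l)$ under $\pi$, started from $\mu$ at time $n$. Every $v\in\mathcal V$ satisfies
$$v_n(z)=\int(c_n+\phi_nPv_{n+1})\,d\pi_n(z), \tag{6.2}$$
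with $(c_n,\phi_n)=(\hat f^i,\gamma)$ for $v=u^i$, and with $c_n=0$ and $v_T=1$ for the others.

**Step 2, backward choice of the roundings.** Let $r_T\equiv1$. Suppose that the gauge $r_{n+1}$ has been defined, and fix $z\in S$. We apply Lemma 6.2 to two kinds of constraints.

- For each team $i$, take the index set $U^i(z)$, the function $g=b^i_{n+1}$, and
$$\nu_t=\gamma\int P(t,a^{-i})\,\pi_n^{-i}(z)(da^{-i}),\qquad h(t)=b_n^i(z)-\int\hat f^i(t,\cdot)\,d\pi_n^{-i}(z).$$
These are continuous in $t$ by Assumption 4.1, and $\nu_t(g)\ge h(t)$ by (4.1).
- For each $v\in\mathcal V$, write (6.2) as two inequalities. Each has a one-point index set, the measure $\int\phi_n(a)P(a)\,\pi_n(z)(da)$, and $g=\pm v_{n+1}$.

We obtain an $r_{n+1}$-fine rounding $R^{n,z}$. The functions
$$G^i=\hat f^i+\gamma P(R^{n,z}b^i_{n+1}),\qquad G^v=c_n+\phi_nP(R^{n,z}v_{n+1})$$
are continuous on $\hat A$ and satisfy
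$$\min_{a^i\in U^i(z)}\int G^i(a^i,\cdot)\,d\pi_n^{-i}(z)\ge b^i_n(z)-\delta,\qquad \Big|\int G^v\,d\pi_n(z)-v_n(z)\Big|\le\delta. \tag{6.3}$$
Now choose $r_n(z)>0$ such that $\varpi_G(2r_n(z))\le\delta/2$ for each of these finitely many functions $G$. This defines the gauge $r_n$. No measurability in $z$ is needed, since only finitely many of these choices will be used.

**Step 3, forward construction of the profile.** Let $g_0$ be the vector formed by the functions $b^i_0$, $i\in[m]$, and $v_0$, $v\in\mathcal V$. By Lemma 6.1, there is an $r_0$-fine rounding $R$ with
$$\int_0^1\!\!\int|g_0(Q_R(\mu,t))-g_0(\mu)|_\infty\,\eta(d\mu)\,dt<\frac1k .$$
The map $Q_R$ is locally constant at $(\mu,t)$ unless $t$ is one of the numbers $C_l(\mu)$. By Fubini's theorem, we can fix $t$ such that $q=Q_R(\cdot,t)$ is $\eta$-a.e. locally constant and the inner integral is less than $1/k$. Define
$$z_0=q(\mu_0^N),\qquad z_{n+1}=Q_{R^{n,z_n}}(\mu^N_{n+1},\xi_{n+1}),\quad n<T.$$
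By induction, $z_n$ takes values in a finite set $Z_n$ that does not depend on $N$. This defines a tracking profile. Along every history, whatever the teams have done,
$$d(\mu_n^N,z_n)<r_n(z_n). \tag{6.4}$$

For $N$ large enough, the following hold for all $n<T$ and $z\in Z_n$:

- $m\omega_N\le r_n(z)$;
- the error in Lemma 6.3 is at most $\delta/2$ for the rounding $R^{n,z}$ and each of the functions $b^i_{n+1}$ and $v_{n+1}$;
- $|\mathbb E\,g_0(z_0)-\eta(g_0)|_\infty\le1/k$.

The last property follows from the weak convergence of the law of $\mu_0^N$ to $\eta$.

**Step 4, verification.** On each event $\{z_n=z\}$, apply Lemma 6.3, then Lemma 5.1 together with (6.4), and then (6.3). If the teams $j\ne i$ use the tracking profile, then for any strategy of team $i$,
$$\mathbb E\big[\hat f^i(a_n^N)+\gamma b^i_{n+1}(z_{n+1})\bigm|\mathcal H_n\big]\ge b_n^i(z_n)-2\delta. \tag{6.5}$$
If all teams use it, then for $v\in\mathcal V$,
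$$\Big|\mathbb E\big[c_n(a_n^N)+\phi_n(a_n^N)v_{n+1}(z_{n+1})\bigm|\mathcal H_n\big]-v_n(z_n)\Big|\le2\delta. \tag{6.6}$$

Iterate these inequalities from a time $n\le k$ up to $T$. The accumulated error is at most $2T\delta=2/k$. Replacing $b_T^i$ or $u_T^i$ by the actual cost after time $T$ adds at most $2M\gamma^{T-n}\le1/k$. Hence, after any history of length $n\le k$:

- the continuation cost of team $i$ under the profile is within $3/k$ of $u_n^i(z_n)$;
- its continuation cost under any deviation is at least $b_n^i(z_n)-3/k$.

At $n=0$, the last property in Step 3 and (4.2) show that the profile is an $8/k$-equilibrium. If $\pi$ is Markov perfect, the gain from a deviation is at most $6/k$ after every history of length at most $k$. Iterating (6.6) for the other elements of $\mathcal V$ gives
$$\big|\mathbb E\,\Psi_l\big((a^N_n)_n\big)-\mathbb P^\pi(\Psi_l)\big|\le3/k,\qquad l\le k.$$

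For each $k$, these bounds hold for all large $N$. Let $k=k(N)$ tend to infinity slowly enough, and put $\epsilon_N=8/k(N)$. This proves the theorem. ∎

## 7. Stationary Approximation

We prove Theorem 4.5. Since $\pi$ is stationary, we drop the time index from $\pi$ and $b^i$. Fix $T\ge1$ and put $\epsilon=1/T$.

**Step 1, a continuous extension.** By Lusin's theorem, there is a nonempty compact set $K\subset S$ such that each $\pi^i|_K$ is continuous and
$$\mathbb P^\pi(\mu_n\in K\text{ for all }n<T)\ge1-\epsilon. \tag{7.1}$$
We use Michael's theorem [16] in the following form. Consider a lower semicontinuous correspondence on a compact metric space, with nonempty closed convex values in a Banach space. Then every continuous selection on a closed subset extends to a continuous selection on the whole space.

By (4.3), the correspondence $\mu\mapsto\mathcal P(U^i(\mu))$ is Hausdorff continuous. Its values are compact convex subsets of $\mathcal P(\hat A^i)$, which embeds affinely and homeomorphically in $\ell^2$. Hence there is a continuous stationary profile $\bar\pi$ equal to $\pi$ on $K$.

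**Step 2, continuous lower bounds for the deviations.** We construct a Borel stationary profile $\sigma$, functions $v^i\in C(S)$, and a function $\theta\in C(S)$ vanishing on $K$, such that
$$H^iv^i(\mu,\sigma^{-i}(\mu))\ge v^i(\mu),\qquad \eta(v^i)\ge J^i(\pi)-\epsilon,\qquad\|\sigma(\mu)-\bar\pi(\mu)\|\le\theta(\mu). \tag{7.2}$$

*Case (a).* Fix $i$, and let $j$ be the other team. Put $\chi_k(\mu)=(1-k\,d(\mu,K))^+$ and
$$L_kv(\mu)=\chi_k(\mu)\,H^iv(\mu,\bar\pi^j(\mu))+(1-\chi_k(\mu))\max_{\beta\in\mathcal P(U^j(\mu))}H^iv(\mu,\beta).$$
Thus team $j$ plays the equilibrium on $K$ and punishes away from $K$. By Berge's theorem, $L_k$ maps $C(S)$ into itself. It is a monotone $\gamma$-contraction, and $L_k\le L_{k+1}$. Its fixed points $w_k$ are therefore bounded by $M$ and increase to a Borel function $w$.

Fix $\mu$. If $\mu\in K$, then $\chi_k(\mu)=1$ for all $k$. Otherwise $\chi_k(\mu)=0$ for large $k$. In both cases,
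$$w_k(\mu)\ge H^iw_k(\mu,\pi^j(\mu))\qquad\text{for large }k.$$
For an increasing sequence of continuous functions on a compact set, the minima converge to the minimum of the limit. Together with monotone convergence, this gives $w(\mu)\ge H^iw(\mu,\pi^j(\mu))$. Comparing with (4.1), we find $\sup(b^i-w)\le\gamma\sup(b^i-w)$, so $w\ge b^i$.

By (4.2), we can choose $k$ such that $\eta(w_k)\ge J^i(\pi)-\epsilon$, with the same $k$ for both values of $i$. Let $\beta^j(\mu)$ be a Borel maximizer in the definition of $L_kw_k(\mu)$. Set
$$v^i=w_k,\qquad \sigma^j=\chi_k\bar\pi^j+(1-\chi_k)\beta^j,\qquad\theta=4(1-\chi_k).$$
The first inequality in (7.2) holds because $H^iv^i(\mu,\cdot)$ is concave. The other two hold by construction.

*Case (b).* The set $P(\hat A)$ is compact in total variation. Given $\delta>0$, apply Lusin's theorem to $\eta$ and to a finite net of this set. We can thus choose $K$ in Step 1 so that, in addition, $\eta(S\setminus K)\le\delta$ and $P(a)(S\setminus K)\le\delta$ for all $a$.

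Take $\sigma=\bar\pi$ and $\theta=0$, and let $v^i\in C(S)$ be the fixed point of $v\mapsto H^iv(\cdot,\bar\pi^{-i}(\cdot))$. Since $\bar\pi=\pi$ on $K$, equation (4.1) gives
$$\sup_K|v^i-b^i|\le\gamma\sup_K|v^i-b^i|+2M\delta .$$
Hence $\eta(|v^i-b^i|)\le4M\delta/(1-\gamma)$, and (7.2) holds for small $\delta$.

**Step 3, the finite game.** Let each team $i$ follow $\sigma^i(\mu_n^N)$. This is a stationary memoryless profile. Apply Lemma 5.2, Lemma 5.1(ii) with $z=\mu_n^N$, and (7.2). For every deviation of team $i$,
$$\mathbb E\big[\hat f^i(a_n^N)+\gamma v^i(\mu^N_{n+1})\bigm|\mathcal H_n\big]\ge v^i(\mu_n^N)-o(1),$$
uniformly in $n$ and in the deviation. Summing with the weights $\gamma^n$ shows that every deviation costs at least $J^i(\pi)-\epsilon-o(1)$.

Now suppose that no team deviates. Let $\Lambda$ be a weak limit point of the laws of $(a_n^N)_n$, and write $\mu_n=\operatorname{pr}a_n$. Under $\Lambda$, the law of $\mu_0$ is $\eta$. By Lemma 5.2, the conditional law of $\mu_{n+1}$ given $a_0,\dots,a_n$ is $P(a_n)$.

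Let $G\in C(\hat A)$ with $\|G\|\le1$, and let $\Gamma\ge0$ be a continuous function of $(a_0,\dots,a_{n-1},\mu_n)$. Lemma 5.1(i) and (7.2) give
$$\Big|\mathbb E_\Lambda\Big[\Gamma\cdot\Big(G(a_n)-\int G\,d\bar\pi(\mu_n)\Big)\Big]\Big|\le\mathbb E_\Lambda[\Gamma\,\theta(\mu_n)].$$
By approximation in $L^1$, this extends to bounded Borel $\Gamma\ge0$. On $\{\mu_n\in K\}$, the conditional law of $a_n$ given the past is therefore $\pi(\mu_n)$.

By induction, the laws of $(a_0,\dots,a_{T-1})$ under $\Lambda$ and $\mathbb P^\pi$ agree on the event in (7.1). They thus differ by at most $2\epsilon$ in norm. In particular,
$$\limsup_N|J^{i,N}-J^i(\pi)|\le2M(\epsilon+\gamma^T).$$
Letting $T=T(N)$ tend to infinity slowly enough proves Theorem 4.5. ∎

## 8. Example

We prove Theorem 4.6. Teams 1 and 2 may cheat, and team 3 can punish one of them two periods later. In between, team 3 can record the identity of the cheater only by choosing between two antipodal points of a circle. A half-open semicircle gives a Borel way to read this record. Sampling noise makes every reading continuous, and a continuous function takes the same value at some pair of antipodes.

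### 8.1 The game

All action spaces are $\{0,1\}$. Teams 1 and 2 have state space $\{0,1\}$. An agent of team 3 carries a clock $l\in\{0,1,2,3\}$, which moves to $\min(l+1,3)$. It also carries a bit that is redrawn fairly and independently at each step, and whose only purpose is to ensure Assumption 4.3. Initially all states, clocks and bits equal $0$.

For $a\in\hat A$, we use the following notation:

- $y^i$ is the fraction of team $i$ that plays action $1$;
- $s^j$ is the fraction of team $j\in\{1,2\}$ in state $1$, and $s=(s^1,s^2)$;
- $\tau_l$ is the fraction of team 3 with clock $l$.

Define
$$g(y)=\min(2y,1),\qquad\psi(y)=\min(1,4y,4-4y),\qquad\varsigma(y)=\max\big(-1,\min(1,4y-2)\big).$$
For every $y\in[0,1]$, either $\psi(y)=1$ or $\varsigma(y)=\pm1$.

Let $\mathbf o=(\frac12,\frac12)$. Let $\mathbf c(t)\in\mathbb R^2$ be the vector of length $1/120$ at an angle of $t$ full turns, so that $\mathbf c(t+\frac12)=-\mathbf c(t)$. Each agent of team $j\in\{1,2\}$ moves independently to state $1$ with probability $p^j$, and to state $0$ otherwise, where
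$$(p^1,p^2)=\tau_0\,(y^1,y^2)+\tau_1\Big(\mathbf o+\varsigma(y^3)\,\mathbf c\big(\max(s^1,s^2)\big)\Big).$$
The costs are $f^3=0$ and
$$\begin{aligned}
f^1&=-\tau_0\,g(y^1)-2\gamma^{-1}\tau_1\,\psi(y^3)+2\gamma^{-2}\tau_2\,y^3,\\
f^2&=-\tau_0\,g(y^2)-2\gamma^{-1}\tau_1\,\psi(y^3)+2\gamma^{-2}\tau_2\,(1-y^3).
\end{aligned}$$
The lifted data are Lipschitz. With subscripts denoting time, the total discounted costs of teams 1 and 2 are
$$-g(y^1_0)-2\psi(y_1^3)+2y^3_2\qquad\text{and}\qquad-g(y^2_0)-2\psi(y_1^3)+2(1-y^3_2). \tag{8.1}$$

### 8.2 The mean field equilibrium

Let $D=\{\mathbf c(t):0\le t<\frac12\}$. For each $t$, exactly one of $\pm\mathbf c(t)$ lies in $D$. Teams 1 and 2 play action $0$ when $\tau_0=1$, and action $1$ otherwise. Team 3 acts as follows.

- When $\tau_1=1$, it chooses $y^3\in\{0,1\}$ so that $\varsigma(y^3)\,\mathbf c(\max(s^1,s^2))$ lies in $D$ if $s^1>s^2$, and outside $D$ if $s^1<s^2$. If $s^1=s^2$, its planner chooses $y^3\in\{0,1\}$ by a fair coin.
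- When $\tau_2=1$ and $s-\mathbf o\in D$, it plays $y^3=1$.
- In all other cases, it plays $y^3=0$.

Team 3 is indifferent among all its policies. Consider team $j\in\{1,2\}$. At a state with $\tau_0=1$, the choice $y^j=0$ has expected cost $1$. Any $y^j>0$ is punished with certainty and costs $2-g(y^j)\ge1$. At a state with $0<\tau_0<1$, team 3 plays $0$ forever, so $y^j=1$ is optimal. Once $\tau_0=0$, the actions of team $j$ have no effect. The profile is therefore stationary and Markov perfect, with $J^1=J^2=1$. This proves (i).

### 8.3 Memoryless profiles in the finite game

Fix a memoryless profile, possibly using the current public signal. At time $2$, the bits, the signal and the randomizations of team 3 are fresh. Hence there is a function $w$ with values in $[0,1]$, depending only on the policy of team 3, such that
$$\mathbb E[y_2^3\mid\mathcal H_1^+,s_2]=w(s_2).$$
Let $W(t)=\mathbb E\,w(B^1/N,B^2/N)$, where $B^1,B^2$ are independent binomial variables with $N$ trials and success probabilities given by the two coordinates of $\mathbf o+\mathbf c(t)$.

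The binomial score has variance $N/(p(1-p))$. The derivative of this expectation in either success probability is thus at most $\sqrt{N/(p(1-p))}\le2.1\sqrt N$ in absolute value. Each coordinate of $\mathbf c$ has derivative at most $0.053$ in absolute value. Therefore $W$ is Lipschitz with constant $\sqrt N/4$.

The function $W(t+\frac12)-W(t)$ takes opposite values at $t=\frac12$ and $t=1$. So there is $t_*\in[\frac12,1]$ with
$$W(t_*)=W(t_*+\tfrac12)=:W_*.$$

Let team 1 deviate at time $0$ by having each agent independently play $1$ with probability $t_*$. This deviation is memoryless. The resulting fraction $Y$ satisfies $\mathbb E|Y-t_*|\le\frac12N^{-1/2}$. Consequently $\mathbb E\,g(Y)\ge1-N^{-1/2}$, and
$$\mathbb P(y_0^2>Y)\le\mathbb P(Y<\tfrac14)+\mathbb P(y_0^2>\tfrac14)\le2N^{-1/2}+2\,\mathbb E\,g(y_0^2).$$

We now bound the conditional expectation of $-2\psi(y^3_1)+2y_2^3$ given $\mathcal H_1^+$. It is always at most $2$, and it is at most $0$ if $\psi(y_1^3)=1$. If $\varsigma(y_1^3)=\pm1$ and $y_0^2\le Y$, it is at most
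$$2\max\big(W(Y),W(Y+\tfrac12)\big)\le2W_*+\tfrac12\sqrt N\,|Y-t_*|.$$
If the deviation gains at most $\frac18$, then (8.1) gives
$$J^{1,N}\le\tfrac18-1+2W_*+\tfrac14+5N^{-1/2}+4\,\mathbb E\,g(y_0^2).$$
The same deviation by team 2 gives
$$J^{2,N}\le\tfrac18-1+2(1-W_*)+\tfrac14+5N^{-1/2}+4\,\mathbb E\,g(y_0^1).$$

Let $\Sigma=J^{1,N}+J^{2,N}$. By (8.1), we have $\mathbb E[g(y_0^1)+g(y_0^2)]\le2-\Sigma$. Adding the two bounds, we obtain for $N\ge1600$
$$\Sigma\le\tfrac34+10N^{-1/2}+4(2-\Sigma)\le9-4\Sigma .$$
Thus $\Sigma\le\frac95$, which proves (ii). ∎

**Remark 8.1 (No general rate).** Smooth data do not give a rate in Theorems 4.4 and 4.5. Consider two teams, where team 2 carries a clock and has zero cost. At time $0$, if a fraction $y$ of team 1 plays $1$, the team pays $-y$, and each of its agents leaves state $0$ with probability $h(y)$. Here $h$ is smooth, nondecreasing, and vanishes only at $0$. At time $1$, team 1 pays $\gamma^{-1}y'$, where $y'$ is the fraction of team 2 playing $1$. In the MFTG, $y=y'=0$ is an equilibrium outcome, supported by playing $y'=1$ whenever a positive mass leaves state $0$.

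Take a finite-team $\epsilon$-equilibrium with $\mathbb Ey\le\epsilon$ and $\mathbb Ey'\le\epsilon$, in which team 2 observes team 1 only through its empirical state law. Let $t\in(0,1]$ be a multiple of $1/N^1$ with $N^1h(t)\le t/2$. If $\epsilon\le t/2$, the event that no agent leaves state $0$ has probability at least $\frac14$. The conditional mean of $y'$ on this event is then at most $4\epsilon$. Playing $y=t$ costs at most $-t+4\epsilon+t/2$, while the equilibrium cost is at least $-\epsilon$. Hence $\epsilon\ge t/12$ in all cases. If $h$ is flat enough at $0$, this lower bound tends to zero as slowly as we wish.

## 9. Conclusion

For MFTGs with compact spaces, continuous lifted costs and a weakly continuous lifted kernel, every Borel closed-loop Nash equilibrium describes approximate equilibrium behavior of large finite teams. In general, our construction uses a finite memory, whose size depends on the accuracy, together with a public signal or some idiosyncratic noise. Stationary equilibria have stationary approximations for two teams, and for any number of teams under the assumptions of [14]. For three teams, memory cannot always be removed.

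We have not addressed the converse problem of describing all limits of finite-team equilibria, nor approximation by exact equilibria. It would also be useful to know how much memory a given accuracy requires.

## Appendix. Additional Details

**Proof of Lemma 3.1.** Let $\hat\lambda$ be the empirical measure and $\lambda$ its mean. Given $\delta>0$, partition $E$ into $p$ Borel cells of diameter at most $\delta$. Matching as much mass as possible inside each cell gives
$$d(\hat\lambda,\lambda)\le\delta+\operatorname{diam}(E)\sum_{C}|\hat\lambda(C)-\lambda(C)|.$$
By independence, $\hat\lambda(C)$ has variance at most $\lambda(C)/L$. By the Cauchy–Schwarz inequality, the expected distance is at most $\delta+\operatorname{diam}(E)\sqrt{p/L}$. The infimum of this bound over $\delta$ tends to $0$ as $L\to\infty$. ∎

**Proof of Lemma 6.3 under Assumption 4.3.** Condition on $\mathcal H_n^+$ and on $e^0_{n+1}=e^0$, and write $\kappa=\kappa(e^0)>0$. The integer $N^{i_0}\mu_{n+1}^{N,i_0}(B)$ is a sum of $N^{i_0}$ independent Bernoulli variables with parameters in $[\kappa,1-\kappa]$. For every integer $\ell\ne0$, the $\ell$-th Fourier coefficient of the conditional law of $\xi_{n+1}$ therefore has squared modulus at most
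$$\Big(1-2\kappa(1-\kappa)\big(1-\cos(2\pi\ell\sqrt2)\big)\Big)^{N^{i_0}},$$
which tends to $0$. By Weyl's criterion, the conditional distribution function of $\xi_{n+1}$ is uniformly within $D_N(\kappa)$ of that of the uniform law. Here $D_N(\kappa)\le1$ depends only on $N^{i_0}$ and $\kappa$, can be taken nonincreasing in $\kappa$, and tends to $0$ as $N\to\infty$.

Put $\mu'=\hat F(a_n^N,e^0)$. By Lemma 3.1 and Markov's inequality, for every $l$ and $\delta>0$,
$$\Big|\mathbb P\big(\xi_{n+1}<C_l(\mu^N_{n+1})\bigm|\mathcal H_n^+,e^0\big)-C_l(\mu')\Big|\le D_N(\kappa(e^0))+\delta+\frac{\varpi_{C_l}(m\omega_N)}{\delta}.$$
The right side does not depend on the history or on the actions. Integrate over $e^0$, let $N\to\infty$ using dominated convergence, and then let $\delta\to0$. Taking differences in $l$, we obtain, uniformly and for each active point $z$,
$$\mathbb P\big(Q_R(\mu^N_{n+1},\xi_{n+1})=z\bigm|\mathcal H_n^+\big)-PR_z(a_n^N)\longrightarrow0 .$$
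Multiplying by $g(z)$ and summing over the active points proves the lemma. ∎
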